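# The Worst-Case Price of Feature Heterogeneity in Federated Multi-task Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how heterogeneous feature distributions affect generalization in federated multi-task learning (FMTL). The tasks are linear regressions with sub-gaussian noise on a known $k$-dimensional representation. They are related through a known bounded class $\mathcal K$: at almost every feature vector, the outputs of all tasks form an element of $\mathcal K$. Given a polynomially growing bound on the metric entropy of $\mathcal K$, we determine the largest possible minimax excess risk from $n$ samples up to constants, whenever it is below an inverse power of $\log n$. The answer is given by Dudley's entropy integral, truncated at a depth set by the heterogeneity level $\kappa\in[1,k]$. For entropy $\epsilon^{-p}$, heterogeneity multiplies the worst-case sample size by a factor of order $1$, $\log^2(2\kappa)$ or $\kappa^{p/2-1}$, according as $p<2$, $p=2$ or $p>2$. The upper bound for $\kappa<k$ uses a leverage condition. The bound at $\kappa=k$ needs no further condition on the feature distributions, even with one sample per client. Thus, for every class with exponent $p<2$, arbitrary heterogeneity costs only a constant factor. The estimators are not claimed to be efficient in computation or communication.**

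## I. Introduction

In federated learning [1], the distribution of the features usually varies across clients and tasks. Liu, Yang and Shen [2] asked how this variation affects generalization when tasks share a representation. They assume that the head of each task is nearly orthogonal to the features of the other tasks, and they exploit this by adding those features to its dataset with zero labels. Their upper bounds require invertible local second-moment matrices and grow with ratios of these matrices. They give no lower bounds.

Related analyses also restrict the features. Duan and Wang [3] assume that every task is well conditioned. Kim [4] relaxes this to a balancedness condition, which bounds each task's second moment by a multiple of a pooled one. That work does not claim an optimal dependence on the multiple, and its guarantee reverts to the single-task rate when the multiple is large. Sui et al. [5] regularize according to covariate overlap. In the varying coefficient model, where tasks are indexed by time, the minimax study [6] takes the features to be independent of time. Holzman, Moran and Shlimovich [7] treat classes on product spaces that have simple slices, under distributions that are quantitatively close to products.

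This paper gives a sharp worst-case answer for a general family of task relations. From [2] we take the idea of evaluating every head at every feature vector in the system. We allow any constraint $\mathcal K$ on the resulting vector of outputs, such as monotonicity, smoothness or sparsity across tasks. Let $H$ bound the metric entropy of $\mathcal K$, and let every local second moment be at most $\kappa$ times the pooled one. Under the conditions below, the worst-case minimax excess risk is of order $\tau^2$, where

$$\sqrt n\,\tau^2=\sqrt k\int_{\tau/(2\sqrt\kappa)}^{\tau}\sqrt{H(\epsilon)}\,d\epsilon. \tag{1}$$

For $\kappa=1$ this is essentially Le Cam's equation $n\tau^2=kH(\tau)$, which involves a single scale [8]. In regression, Dudley's integral [9] is familiar from the analysis of empirical risk minimization [10] and of misspecified models [11]. Here it governs the minimax risk of a well-specified model, and heterogeneity determines how many scales contribute.

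The paper makes three contributions.

• First, we prove the upper bound (1) with $\kappa=k$ under arbitrary inter-task and intra-task heterogeneity. Under a leverage condition, we prove it for every $\kappa\in[1,k]$. The bounds depend on the tasks only through $H$.

• Second, for every polynomially growing $H$, we construct one class that attains (1) for all $n,k,\kappa$ at which the rate is below an inverse power of $\log n$. The construction makes the contributions of different scales add up, so the upper and lower bounds have no logarithmic gap.

• Third, for entropy $\epsilon^{-p}$ we obtain a sharp threshold. Heterogeneity costs at most a constant for all such classes if and only if $p<2$, which is the range where the entropy integral converges. For $p>2$, the full price is paid by the unit ball of $\ell_p$.

The upper bounds combine known tools: volumetric spanners [12], [13], spectral sparsification [14], randomized multilevel debiasing [15], and exponential weights [16] with priors that depend on the features [17], [18]. The amplification of approximation error by nearly orthogonal features, which the lower bound uses at each scale, is known from misspecified linear bandits and reinforcement learning [19], [20].

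**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf A^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. For a distribution $\mu$ on tasks, $\|g\|_\mu^2=\sum_c\mu(c)g(c)^2$. Logarithms are natural. The constant $C$ may change between occurrences, and $\asymp$ denotes equality up to constant factors.

## II. Problem Formulation

There are $N$ clients, a server, and a finite or countable set $\mathcal C$ of tasks. A known representation maps each input to a feature vector $z\in\mathbb R^k$. Client $i$ holds $n_i\ge1$ samples $(c,z,y)$ from an unknown distribution $P_i$, where $c$ is the task and $y$ is the label. All samples are independent, and $n=\sum_i n_i\ge3$.

The law of $z$ given $c$ under $P_i$ may depend on $c$ (*inter-task* heterogeneity) and on $i$ (*intra-task* heterogeneity). Fixed sample sizes for each task, as in [2], are covered by treating each client–task pair as a client.

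**Excess Risk.** An estimator, possibly randomized, uses all the samples to return a predictor $\hat f_i$ for each client. The predictors need not be linear. Under the quadratic loss, the expected excess risk is

$$\mathcal E=\sum_{i\in[N]}\frac{n_i}{n}\,\mathbb E\Big[\big(\hat f_i(c,z)-\mathbb E_{P_i}[y\mid c,z]\big)^2\Big], \tag{2}$$

where $(c,z)$ in the $i$th term is a fresh draw from $P_i$.

## III. Multi-task Linear Regression

Labels follow the model $y=\langle w_c^*,z\rangle+\xi$, with unknown heads $w_c^*\in\mathbb R^k$. The *response vector* at $z$ is

$$g_z=\big(\langle w_c^*,z\rangle\big)_{c\in\mathcal C}.$$

A sample reveals one noisy coordinate of one response vector.

**Assumptions.** The first two assumptions define the model.

*Assumption 1:* Under each $P_i$, $\mathbb E[e^{\lambda\xi}\mid c,z]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

*Assumption 2:* For a known class $\mathcal K\subseteq[-1,1]^{\mathcal C}$, we have $g_z\in\mathcal K$ almost surely under each $P_i$.

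Assumption 2 is invariant under invertible linear changes of the representation. The near-orthogonality condition of [2] also constrains $g_z$, but in mean square, so neither assumption implies the other.

The third assumption is used only to quantify moderate heterogeneity. Let $\mathbf\Lambda_i^c=\mathbb E_{P_i}[zz^T\mid c]$ and $\bar{\mathbf\Lambda}=\sum_i\frac{n_i}{n}\mathbb E_{P_i}[zz^T]$.

*Assumption 3 (level $\kappa$):* These matrices are finite, and $\mathbf\Lambda_i^c\preceq\kappa\bar{\mathbf\Lambda}$ whenever $P_i(c)>0$. Moreover, $z^T\bar{\mathbf\Lambda}^+z\le n/(32\log n)$ almost surely.

The first part is a population form of the balancedness condition of [4]. At $\kappa=1$ it says that all second moments agree. The second part bounds the leverage, whose average is at most $k$.

Let $R_{n,k}(\mathcal K)$ be the minimax value of (2) under Assumptions 1–2. The worst case is taken over the heads, the distributions, and the division of the $n$ samples among clients. Let $R_{n,k}(\mathcal K,\kappa)$ be the minimax value when Assumption 3 is added. Clearly $R_{n,k}(\mathcal K,\kappa)\le R_{n,k}(\mathcal K)$.

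**Entropy.** An $\epsilon$-net of $\mathcal K$ for $\mu$ is a subset of $\mathcal K$ that comes within distance $\epsilon$ of every element in $\|\cdot\|_\mu$. Let $H_{\mathcal K}(\epsilon)$ be the logarithm of the size of a smallest net, maximized over finitely supported $\mu$. An *entropy bound* for $\mathcal K$ is a nonincreasing function $H:(0,1]\to[1,\infty)$ with $H\ge H_{\mathcal K}$. Define

$$I_\kappa(\tau)=\frac1\tau\int_{\tau/(2\sqrt\kappa)}^{\tau}\sqrt{H(\epsilon)}\,d\epsilon,\qquad \Psi_H(n,k,\kappa)=\inf_{0<\tau\le1}\Big\{\tau^2+\frac kn I_\kappa(\tau)^2\Big\}. \tag{3}$$

Since $I_\kappa$ is nonincreasing, $\tau^2\le\Psi_H\le2\tau^2$ whenever $\tau\in(0,1]$ solves (1).

**Anchor Features.** The estimator selects $\mathcal O(k)$ observed features $\zeta_j$, called anchors, and writes the features as $z=\sum_ja_j(z)\zeta_j$. Then $g_z=\sum_ja_j(z)g_{\zeta_j}$, so it suffices to describe $\mathcal O(k)$ elements of $\mathcal K$. Each is described by a coarse net point followed by finer corrections. A correction is kept only with some probability, and is then rescaled to preserve its mean. Exponential weights over these descriptions produce the predictions. Appendices A and B give the details.

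## IV. Excess risk upper bound

### A. Arbitrary inter- and intra-task heterogeneity

*Theorem 1:* For every class $\mathcal K$ with entropy bound $H$,

$$R_{n,k}(\mathcal K)\le128\,\Psi_H(n,k,k).$$

*Remark 1:* Only Assumptions 1–2 are used. Different tasks may have disjoint feature supports, their second moments may be singular, and each client may hold a single sample.

The class need not be known in advance, and the constraint need not hold exactly.

*Corollary 1:* Let $\mathcal K_1,\mathcal K_2,\ldots\subseteq[-1,1]^{\mathcal C}$ have entropy bounds $H^{(1)},H^{(2)},\ldots$. Suppose that Assumption 1 holds and that $|\langle w_c^*,z\rangle|\le1$ almost surely under each $P_i$. Put $\eta_m=\sum_i\frac{n_i}{n}P_i(g_z\notin\mathcal K_m)$. Then a single estimator satisfies, with an absolute constant $C$,

$$\mathcal E\le C\inf_{m\ge1}\Big\{\Psi_{H^{(m)}}(n,k,k)+\eta_m+\frac{k\log n+\log m}{n}\Big\}.$$

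### B. Bounded heterogeneity

*Theorem 2:* There is an absolute constant $C$ such that, for every class $\mathcal K$ with entropy bound $H$ and every $\kappa\in[1,k]$,

$$R_{n,k}(\mathcal K,\kappa)\le C\,\Psi_H(n,k,\kappa).$$

*Remark 2:* For each task, the rounding errors at the anchors can align with that task's coefficients $a_j(z)$. This magnifies them by up to $\sqrt\kappa$. Deterministic rounding would therefore call for precision $\tau/\sqrt\kappa$, at a cost of $H(\tau/\sqrt\kappa)$ per anchor. Independent unbiased errors are not magnified in this way. The estimator needs bias $\tau/\sqrt\kappa$ but only variance $\tau^2$, which lowers the cost to $I_\kappa(\tau)^2$. For $H(\epsilon)=\epsilon^{-p}$ with $p<2$, this removes the entire factor $\kappa^{p/2}$.

## V. Excess risk lower bound

We formalize polynomial growth as follows. A function $H$ is *regular* if $H(1)=1$ and, for some $0<p_0\le p_1<\infty$,

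$$\lambda^{p_0}\le\frac{H(\epsilon/\lambda)}{H(\epsilon)}\le\lambda^{p_1}\qquad(0<\epsilon\le1,\ \lambda\ge1). \tag{4}$$

*Theorem 3:* Let $H$ be regular. There are a class $\mathcal K_H$ on a countable task set, with $H_{\mathcal K_H}\le H$, and a constant $C=C(p_0,p_1)$ with the following property. For all $n,k$ and $\kappa\in[1,k]$ such that $\Psi_H(n,k,\kappa)\le C^{-1}(\log n)^{-C}$,

$$R_{n,k}(\mathcal K_H,\kappa)\ge C^{-1}\,\Psi_H(n,k,\kappa).$$

This holds even with one client, Gaussian noise, and a known distribution of $(c,z)$.

*Remark 3:* Theorem 3 matches Theorem 2, and at $\kappa=k$ it matches Theorem 1. Its proof arranges the tasks in a hierarchy. Each level carries independent parameters, and its effect on unrelated features appears at a different scale. Each level therefore uses a different part of the entropy budget, while all levels share the same $k$ dimensions.

Theorem 3 concerns the worst class with a given entropy bound. At $\kappa=1$, a standard argument gives the lower bound for every class.

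*Theorem 4:* Let $H$ be regular, and suppose that $H_{\mathcal K}(\epsilon)\asymp H(\epsilon)$ as $\epsilon\to0$. There is a constant $C=C(\mathcal K,H)$ such that $R_{n,k}(\mathcal K,1)\ge C^{-1}\Psi_H(n,k,1)$ whenever $n\ge Ck\log n$.

## VI. The price of heterogeneity

For $p>0$, define

$$\chi_p(\kappa)=\begin{cases}1,&p<2,\\ \log^2(2\kappa),&p=2,\\ \kappa^{p/2-1},&p>2.\end{cases}$$

*Corollary 2:* The following statements hold with constants depending on $p$, and in (b) also on $\mathcal K$.

(a) If $\kappa\in[1,k]$ and $n\ge Ck\chi_p(\kappa)(\log n)^C$, then

$$\sup_{\mathcal K:\ H_{\mathcal K}(\epsilon)\le\epsilon^{-p}}R_{n,k}(\mathcal K,\kappa)\asymp\Big(\frac{k\,\chi_p(\kappa)}{n}\Big)^{2/(2+p)}. \tag{5}$$

The same holds for $R_{n,k}(\mathcal K)$, with $\kappa=k$.

(b) If $p<2$, $H_{\mathcal K}(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$, and $n\ge Ck\log n$, then

$$R_{n,k}(\mathcal K)\asymp R_{n,k}(\mathcal K,1)\asymp(k/n)^{2/(2+p)}.$$

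(c) If $p>2$, then under the condition in (a), the ball $\{g\in\mathbb R^{\mathbb N}:\sum_c|g(c)|^p\le1\}$ has minimax risks of the orders given in (a).

*Remark 4:* Suppose that the tasks are ordered dose levels $c\in\mathbb N$ and that, at each feature vector, the mean response is bounded and nondecreasing in the dose. This class has exponent $p=1$ [21, Sec. 2.7]. Its minimax rate is $(k/n)^{2/3}$, even if different doses are given to disjoint populations.

*Remark 5:* For the ball of $\ell_4$, homogeneous features give the rate $(k/n)^{1/3}$, whereas arbitrary features give $(k^2/n)^{1/3}$. At $p=2$, arbitrary heterogeneity multiplies the worst-case risk by a factor of order $\log(2k)$. We do not claim that every class with $p\ge2$ pays these prices.

## VII. Conclusions

For multi-task linear regression under an almost sure constraint on the response vector, we determined the worst-case effect of feature heterogeneity for every regular entropy bound, at rates below an inverse power of $\log n$. Heterogeneity sets the depth of an entropy integral. Its cost is constant below the exponent $p=2$ and can be unbounded from that exponent on. We have not characterized which individual classes with $p\ge2$ are affected, and efficient federated implementations remain open.

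## Appendix A: Two lemmas

Given $\kappa\ge1$ and $\tau\in(0,1]$, put

$$L=\lfloor\log_4\kappa\rfloor,\quad \epsilon_\ell=2^{-\ell}\tau,\quad H_\ell=H(\epsilon_\ell),\quad S=S(\tau)=\sum_{\ell=0}^L2^{-\ell}\sqrt{H_\ell}.$$

Comparing the $\ell$th term with the integral over $[\epsilon_\ell/2,\epsilon_\ell]$ gives the first of the bounds

$$S\le2I_\kappa(\tau),\qquad \kappa\epsilon_L^2\le4\tau^2. \tag{6}$$

**Reduction to sequential prediction.** Number the samples $t=1,\dots,n$, and let $f_t=\langle w^*_{c_t},z_t\rangle$. Suppose that $\hat y_t$ is computed from all the pairs $(c_s,z_s)$, $s\in[n]$, and from the labels $y_s$ with $s<t$. Define $\hat f^{(t)}(c,z)$ as the value of $\hat y_t$ when $(c_t,z_t)$ is replaced by $(c,z)$.

A fresh pair from the same client has the law of $(c_t,z_t)$ and is independent of the other samples. The excess risk of $\hat f^{(t)}$ at that client is therefore $\mathbb E(\hat y_t-f_t)^2$. Let $\hat f_i$ be the average of $\hat f^{(t)}$ over the samples of client $i$. By convexity,

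$$\mathcal E\le\frac1n\sum_{t=1}^n\mathbb E(\hat y_t-f_t)^2. \tag{7}$$

The first lemma is a standard bound for exponential weights (cf. [16]).

*Lemma 1:* Let $f\in[-1,1]^m$ and $y_t=f_t+\xi_t$, where the $\xi_t$ are independent and $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. For any distribution $\pi$ on $\mathbb R^m$, there are predictions $\hat y_t\in[-1,1]$, depending only on $\pi$ and $y_1,\dots,y_{t-1}$, such that for every distribution $\rho$,

$$\sum_t\mathbb E(\hat y_t-f_t)^2\le4\,\mathbb E_{v\sim\rho}\sum_t\min\{4,(v_t-f_t)^2\}+16\,\mathrm{KL}(\rho\|\pi).$$

*Proof:* Clipping coordinates to $[-1,1]$ increases neither term on the right, so assume that both distributions live on $[-1,1]^m$. Put $d_t=v_t-f_t$ and

$$D_t=(v_t-y_t)^2-\xi_t^2=d_t^2-2d_t\xi_t.$$

Let $\pi_t$ be proportional to $\pi\cdot\exp(-\frac14\sum_{s<t}(v_s-y_s)^2)$, and predict $\hat y_t=\mathbb E_{\pi_t}v_t$. Since $d_t^2\le4$,

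$$\mathbb E_{\xi_t}e^{-D_t/4}\le e^{-d_t^2/8}\le1-d_t^2/16.$$

Jensen's inequality then gives $\mathbb E_{\xi_t}[-\log\mathbb E_{\pi_t}e^{-D_t/4}]\ge(\hat y_t-f_t)^2/16$. The logarithms telescope, and the variational formula for relative entropy gives

$$\sum_t-\log\mathbb E_{\pi_t}e^{-D_t/4}=-\log\mathbb E_\pi e^{-\sum_tD_t/4}\le\tfrac14\mathbb E_\rho\sum_tD_t+\mathrm{KL}(\rho\|\pi).$$

Take expectations and use $\mathbb E\xi_t=0$. ∎

The second lemma applies the debiasing device of [15] to a chain of nets.

*Lemma 2:* Fix tasks $c_1,\dots,c_m$, vectors $a_1,\dots,a_m\in\mathbb R^J$, and a set $\mathcal N\subseteq\mathcal K$ with $\log|\mathcal N|\le H_L$. There is a distribution $\pi$ on $\mathbb R^m$ such that, for all $h_1,\dots,h_J\in\mathcal N$, some distribution $\rho$ satisfies

$$\mathbb E_\rho v_t=\sum_ja_{tj}h_j(c_t),\qquad \sum_t\mathrm{Var}_\rho(v_t)\le4\tau^2\sum_t\|a_t\|^2,\qquad \mathrm{KL}(\rho\|\pi)\le JS^2.$$

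*Proof:* Discard indices $j$ for which every $a_{tj}$ is zero. Let $\mu_j$ give task $c$ mass proportional to $\sum_{t:c_t=c}a_{tj}^2$. For $\ell<L$, let $\mathcal N_{j,\ell}$ be an $\epsilon_\ell$-net of $\mathcal K$ for $\mu_j$, of size at most $e^{H_\ell}$. Put $\mathcal N_{j,L}=\mathcal N$.

For $\ell\ge1$, assign to each $g\in\mathcal N_{j,\ell}$ a nearest parent in $\mathcal N_{j,\ell-1}$, and let $\Delta_{j,\ell}(g)$ be $g$ minus its parent. Then $\|\Delta_{j,\ell}(g)\|_{\mu_j}\le2\epsilon_\ell$. Put $\Delta_{j,0}(g)=g$ and

$$q_\ell=\min\{1,\ 2^{-\ell}S/\sqrt{H_\ell}\}.$$

Note that $q_0=1$. Independently for all $(j,\ell)$, draw $X_{j,\ell}\sim\mathrm{Bernoulli}(q_\ell)$ and a uniform element $G_{j,\ell}$ of $\mathcal N_{j,\ell}$. Let $\pi$ be the law of

$$v_t=\sum_{j,\ell}a_{tj}\frac{X_{j,\ell}}{q_\ell}\,\Delta_{j,\ell}(G_{j,\ell})(c_t).$$

Define $\rho$ in the same way, but fix $G_{j,\ell}$ to be the ancestor of $h_j$ at level $\ell$, with $G_{j,L}=h_j$. The mean identity follows by telescoping.

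The vector $v$ depends on $G_{j,\ell}$ only when $X_{j,\ell}=1$. Data processing therefore gives $\mathrm{KL}(\rho\|\pi)\le J\sum_\ell q_\ell H_\ell\le JS^2$. Finally, by independence,

$$\sum_t\mathrm{Var}_\rho(v_t)\le\sum_{t,j}a_{tj}^2\sum_{\ell:q_\ell<1}\frac{4\epsilon_\ell^2}{q_\ell}\le4\tau^2\sum_{t,j}a_{tj}^2\sum_{\ell=0}^L\frac{2^{-\ell}\sqrt{H_\ell}}{S},$$

and the last sum equals one. ∎

The nets can be chosen measurably by approximating each $\mu_j$ with rational weights. The loss is arbitrarily small and does not affect the stated theorems.

## Appendix B: Proofs of the upper bounds

*Proof of Theorem 1:* Take $\kappa=k$ and condition on all pairs $(c_t,z_t)$. We work in the span of the features, which we may assume is nonzero.

*Anchors.* Following the determinant argument for volumetric spanners [13], choose $\zeta_1,\dots,\zeta_{2k}$ among the features, with repetition allowed, to maximize $\det\mathbf A$, where $\mathbf A=\sum_j\zeta_j\zeta_j^T$. Since $\sum_j\zeta_j^T\mathbf A^{-1}\zeta_j\le k$, some anchor has $\zeta_j^T\mathbf A^{-1}\zeta_j\le1/2$. Removing it leaves a matrix $\mathbf A'\preceq\mathbf A$ with $\det\mathbf A'\ge\frac12\det\mathbf A$. By maximality, for every $t$,

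$$\det\mathbf A\ge\det(\mathbf A'+z_tz_t^T)\ge\tfrac12\det\mathbf A\cdot(1+z_t^T\mathbf A^{-1}z_t).$$

Hence the coefficients $a_{tj}=\zeta_j^T\mathbf A^{-1}z_t$ satisfy $z_t=\sum_ja_{tj}\zeta_j$ and $\|a_t\|^2=z_t^T\mathbf A^{-1}z_t\le1$.

*Risk.* Let $\mathcal N$ be a smallest $\epsilon_L$-net of $\mathcal K$ for the empirical distribution of $c_1,\dots,c_n$. Use the prior of Lemma 2 in Lemma 1. For the analysis, let $h_j\in\mathcal N$ be nearest to $g_{\zeta_j}\in\mathcal K$, and put $\delta_j=h_j-g_{\zeta_j}$. Since $f_t=\sum_ja_{tj}g_{\zeta_j}(c_t)$, Cauchy–Schwarz and (6) give

$$\sum_t(\mathbb E_\rho v_t-f_t)^2\le\sum_t\sum_j\delta_j(c_t)^2\le2kn\epsilon_L^2\le8n\tau^2.$$

The variances sum to at most $4n\tau^2$, and $\mathrm{KL}(\rho\|\pi)\le2kS^2\le8kI_k(\tau)^2$. Lemma 1 and (7) yield

$$\mathcal E\le48\tau^2+128\,kI_k(\tau)^2/n.$$

Optimize over $\tau$. ∎

*Proof of Corollary 1:* For each $m$, choose $\tau_m$ attaining the infimum in $\Psi_{H^{(m)}}(n,k,k)$ within a factor of two. Consider all $n^{2k}$ tuples of anchors. For each tuple, let $a_t$ be the minimum-norm representation of $z_t$ if one exists with norm at most one, and let $a_t=0$ otherwise. Form the prior used above for each class and tuple. Mix these priors with weights $n^{-2k}/(m(m+1))$.

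Fix $m$, and call sample $t$ valid if $g_{z_t}\in\mathcal K_m$. If no sample is valid, the total squared error is at most $4n$, that is, $4$ per invalid sample. Otherwise, apply the anchor argument to the valid samples, and take the corresponding $\rho$. The valid samples contribute at most $12n\tau_m^2$ to the expectation under $\rho$ in Lemma 1, and each invalid sample contributes at most $4$. Mixing adds at most $2k\log n+\log(m(m+1))$ to the relative entropy. The expected number of invalid samples is $n\eta_m$, so (7) proves the claim. ∎

*Proof of Theorem 2:* We use two published results.

- *Sparsification* [14, Thm. 3.1]. For finitely many $v_t\in\mathbb R^d$, there are weights $s_t\ge0$, at most $4d$ of them nonzero, such that $\sum v_tv_t^T\preceq\sum s_tv_tv_t^T\preceq9\sum v_tv_t^T$.
- *Matrix Chernoff* [22]. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $M$, and that their sum has mean $\theta\mathbf I$. Then the sum dominates $\theta\mathbf I/2$ with probability at least $1-de^{-\theta/(8M)}$.

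Assign the samples to two folds by independent fair coins. We predict on each fold $F$ separately, with anchors taken from the other fold. If the other fold is empty, we predict zero.

*Anchors.* Whiten by $\bar{\mathbf\Lambda}$ on its range. The dimension of this range is the average leverage, which is at most $n$. Matrix Chernoff with $\theta=n/2$ and $M=n/(32\log n)$ shows that

$$\sum_{t\notin F}z_tz_t^T\succeq\frac n4\bar{\mathbf\Lambda} \tag{8}$$

with probability at least $1-1/n$. Failure of (8) contributes at most $4$ to the expected total squared error on $F$. Condition on the folds and on the samples outside $F$, and assume that (8) holds.

Sparsify the vectors $(z_t,1)\in\mathbb R^{k+1}$, $t\notin F$, and multiply the weights by $4/n$. This gives $J\le8k$ anchors $\zeta_j$ and weights $\omega_j$ with

$$\mathbf A=\sum_j\omega_j\zeta_j\zeta_j^T\succeq\bar{\mathbf\Lambda},\qquad\sum_j\omega_j\le36.$$

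Put $a_j(z)=\omega_j\zeta_j^T\mathbf A^+z$, so that $z=\sum_ja_j(z)\zeta_j$ almost surely. For $x\in\mathbb R^J$, we have $\langle x,a(z)\rangle=\langle v,z\rangle$, where $v=\mathbf A^+\sum_j\omega_jx_j\zeta_j$. Cauchy–Schwarz applied to $v^T\mathbf Av=\sum_j\omega_jx_j\langle\zeta_j,v\rangle$ gives

$$v^T\bar{\mathbf\Lambda}v\le v^T\mathbf Av\le\sum_j\omega_jx_j^2. \tag{9}$$

Let $\mathcal N$ be a smallest $\epsilon_L$-net for the empirical distribution of the tasks in $F$. Apply Lemmas 1 and 2 on $F$ with $a_t=a(z_t)$, and define $h_j$ and $\delta_j$ as before.

*Variance.* We have $\sum_{t\in F}\mathbb Ez_tz_t^T\preceq n\bar{\mathbf\Lambda}$. Applying (9) to the coordinate vectors gives $\mathbb E\sum_{t\in F}\|a_t\|^2\le36n$. The expected sum of variances is thus at most $144n\tau^2$.

*Bias.* Condition further on the tasks in $F$. This fixes the $\delta_j$, while each $z_t$ with $t\in F$ has conditional second moment at most $\kappa\bar{\mathbf\Lambda}$. By (9) and (6),

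$$\mathbb E\sum_{t\in F}\Big(\sum_ja_{tj}\delta_j(c_t)\Big)^2\le\kappa\sum_j\omega_j\sum_{t\in F}\delta_j(c_t)^2\le36\kappa n\epsilon_L^2\le144n\tau^2.$$

The relative entropy is at most $8kS^2$. Summing over both folds gives $\mathcal E\le C(\tau^2+kS^2/n+1/n)$. The result follows from $1\le S\le2I_\kappa(\tau)$. ∎

## Appendix C: Proofs of the lower bounds

We use Fano's inequality in the following form. If $m$ laws are each within relative entropy $D$ of a common law, then every test between them has average error probability at least $1-(D+\log2)/\log m$. If this probability is at least $1/2$ and the regression functions are $\delta$-separated in $L_2$, then the minimax risk is at least $\delta^2/8$.

We also need a classical type of covering estimate.

*Lemma 3:* Let $q\ge2$ and $\delta>0$, and let $\mu$ be a distribution on $[m]$. The set $\{v\in\mathbb R^m:\frac1m\sum_i|v_i|^q\le1\}$ can be covered by at most $(1+(2/\delta)^q)^{5m}$ balls of radius $\delta$ in $\|\cdot\|_\mu$.

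*Proof:* Put $U=m(2/\delta)^q$ and $s=\min\{m,\lfloor U\rfloor\}$. Keep the $s$ coordinates of largest mass and set the others to zero. Each discarded coordinate has mass at most $1/U$. The error is at most $(m/U)^{1/q}=\delta/2$ in $L_q(\mu)$, and hence also in $L_2(\mu)$.

Round the kept coordinates toward zero to multiples of $\delta/2$, which adds error at most $\delta/2$. The integer multipliers have $\ell_1$ norm at most $U$, so there are at most $2^s\binom{\lfloor U\rfloor+s}{s}$ outcomes. This is at most $8^U$ if $U\le m$, and at most $(4eU/m)^m$ otherwise. In both cases it is at most $(1+U/m)^{5m}$. ∎

### A. A family of hard instances

Fix $q\ge2$, $\tau>0$, a power of two $k\ge4^L$, an integer $B\ge1$, and a nonempty set of levels $\mathcal L\subseteq\{0,\dots,L\}$. For each $\ell\in\mathcal L$, fix a power of two $b_\ell\in[1,4^L]$ and an integer $T_\ell\ge1$. Put

$$T=\sum_{\ell\in\mathcal L}T_\ell,\qquad\theta_\ell=\tau\sqrt{T_\ell/T},\qquad m_\ell=Bb_\ell T_\ell,\qquad r=BkT.$$

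For each $\nu\in[B]$, let $x_{\nu,1},\dots,x_{\nu,k}$ be an orthonormal basis of $\mathbb R^k$, to be chosen below.

**Tasks and features.** Divide $[k]$ into $4^L$ equal consecutive blocks. A task is a triple $c=(\nu,Q,u)$. Here $\nu\in[B]$, $Q$ is a block, and $u=(u_\ell)_{\ell\in\mathcal L}$, with $u_\ell$ a signed coordinate vector in $\mathbb R^{T_\ell}$.

A single client draws $c$ uniformly and then draws $z=x_{\nu,s}$ with $s$ uniform in $Q$. The noise is standard Gaussian. Thus $\bar{\mathbf\Lambda}=\mathbf I/k$, every conditional second moment is at most $4^L\bar{\mathbf\Lambda}$, and every leverage equals $k$.

**Heads.** Let $Q_\ell$ be the block that contains $Q$ when $[k]$ is divided into $b_\ell$ equal consecutive blocks. The parameter $\sigma\in\{\pm1\}^r$ consists of vectors $\sigma_{\ell,\nu,s}\in\{\pm1\}^{T_\ell}$. Define

$$w_c^\sigma=\sum_{\ell\in\mathcal L}\theta_\ell\sum_{s\in Q_\ell}\langle u_\ell,\sigma_{\ell,\nu,s}\rangle x_{\nu,s}.$$

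On the support of the data, the regression function is $f_\sigma=\sum_\ell\theta_\ell\langle u_\ell,\sigma_{\ell,\nu,s}\rangle$. The pair $(\nu,s)$ is uniform and independent of $u$. The $u_\ell$ are independent and centered, with covariance $\mathbf I/T_\ell$. Therefore

$$\|f_\sigma\|_{L_2}^2=\tau^2,\qquad\|f_\sigma-f_{\sigma'}\|_{L_2}^2=\frac{\tau^2}{r}\|\sigma-\sigma'\|^2. \tag{10}$$

**Response vectors.** At $z=x_{\nu_0,s_0}$, the response vector decomposes as

$$g_z(c)=h(c)+\sum_{\ell\in\mathcal L}\frac{\theta_\ell}{\sqrt{b_\ell}}\big\langle u_\ell,V_\ell(\nu,Q_\ell)\big\rangle, \tag{11}$$

where

$$h(c)=\mathbf 1\{\nu=\nu_0\}\sum_{\ell\in\mathcal L}\theta_\ell\mathbf 1\{s_0\in Q_\ell\}\langle u_\ell,\sigma_{\ell,\nu_0,s_0}\rangle,$$

$$V_\ell(\nu,Q_\ell)=\mathbf 1\{\nu\ne\nu_0\}\sqrt{b_\ell}\sum_{s\in Q_\ell}\langle x_{\nu,s},z\rangle\,\sigma_{\ell,\nu,s}.$$

The array $V_\ell$ has $m_\ell$ scalar entries. Put $M=4\sqrt{\log n}$ and $K_q=(1+\mathbb E|G|^q)^{1/q}$, where $G$ is standard Gaussian. Call $\sigma$ *good* if, for all $\nu_0,s_0,\ell$, the entries of $V_\ell$ are at most $M$ in absolute value and their absolute $q$th powers average at most $K_q^q$. Let $\mathcal G$ be the set of vectors (11), over all $(\nu_0,s_0)$ and all good $\sigma$. On a larger task set, we extend these vectors by zero, which corresponds to zero heads.

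*Lemma 4:* There is a constant $C_q$ with the following property. Suppose that

$$n\tau^2/10\le r\le n\tau^2,\qquad\tau^2\le\frac1{32\log n},\qquad B\ge C_q(\log n)^{q+1}.$$

Then the bases can be chosen so that $R_{n,k}(\mathcal K,4^L)\ge\gamma^2\tau^2/8$ for every $\gamma\in(0,1/20]$ and every class $\mathcal K\supseteq\gamma\mathcal G$.

*Proof:* Draw the bases independently from Haar measure, and fix $\sigma$. Given basis $\nu_0$, each entry of $V_\ell$ with $\nu\ne\nu_0$ is distributed as $\sqrt k$ times a coordinate of a uniform unit vector. Its absolute moments of order at least two are at most those of $G$. Its moment generating function is therefore dominated by that of $G$, and its absolute value exceeds $M$ with probability at most $2n^{-8}$. Over all $(\nu_0,s_0,\ell)$ there are at most $Bkr\le n^2$ entries. Hence the first condition for goodness fails with probability at most $1/4$.

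Next truncate the entries at $M$ in absolute value, and average their absolute $q$th powers within each basis $\nu$. Given basis $\nu_0$, these $B$ averages are independent, lie in $[0,M^q]$, and have means at most $K_q^q-1$. By Hoeffding's inequality, their average exceeds $K_q^q$ with probability at most $\exp(-2B/M^{2q})\le1/(4n)$. There are at most $r\le n$ triples $(\nu_0,s_0,\ell)$. Thus $\sigma$ is good with probability at least $1/2$. Fix bases for which at least half of all $\sigma$ are good.

A Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of the cube. Greedy selection therefore gives at least $e^{r/8}/2$ good parameters at pairwise Hamming distance at least $r/4$. Multiply their heads by $\gamma$. Assumptions 1–3 hold, since $k\le r\le n/(32\log n)$.

By (10), the regression functions are $\gamma\tau$-separated. Each sample law is within relative entropy $n\gamma^2\tau^2/2\le r/80$ of the law with zero heads. Since $r\ge B$ is large, Fano's inequality completes the proof. ∎

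### B. Proof of Theorem 3

Constants in this proof depend only on $p_0$ and $p_1$. Let $L=\lfloor\log_4\kappa\rfloor$. By padding features with zeros, we may replace $k$ by the largest power of two not exceeding it. This preserves $4^L\le k$ and changes $\Psi_H$ by at most a factor of two.

*Step 1: the scale.* Dyadic decomposition and (4) give

$$I_\kappa(\tau)\le\sum_{\ell=1}^{L+2}2^{-\ell}\sqrt{H(2^{-\ell}\tau)}\le CS(\tau).$$

Together with (6), this shows that $S\asymp I_\kappa$. The function $S$ is continuous, decreasing, and unbounded near zero. As $\Psi_H$ is small, there is a unique $\tau\in(0,1)$ with

$$n\tau^2=kS(\tau)^2, \tag{12}$$

and $\tau^2\asymp\Psi_H$. By the hypothesis of the theorem, we may assume that $\tau\le A^{-1}(\log n)^{-A}$ for a sufficiently large constant $A$. We also have $S^2\ge H(\tau)\ge\tau^{-p_0}$, $k\le n$, and $L\le\log n$.

*Step 2: the levels.* Let $\alpha_\ell=2^{-\ell}\sqrt{H_\ell}/S$, so that $\sum_{\ell=0}^L\alpha_\ell=1$. Put $D=4(L+1)$ and

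$$\mathcal L=\big\{\ell:\alpha_\ell\ge\max\{4^{-\ell-1},1/D\}\big\}.$$

The omitted levels have total weight at most $1/3+1/4$, so the kept levels have total weight at least $5/12$. Choose

$$q=p_1+2,\qquad B=\lfloor S^2/D\rfloor,\qquad T_\ell=\lfloor\alpha_\ell D\rfloor,$$

and let $b_\ell$ be the smallest of $1,2,4,\dots$ that is at least $4^\ell\alpha_\ell$. Then $b_\ell\le4^\ell$, $b_\ell\le4^{\ell+1}\alpha_\ell$, and $5D/24\le T\le D$. Consequently,

$$m_\ell\le4^{\ell+1}\alpha_\ell^2S^2=4H_\ell,\qquad\frac{\theta_\ell}{\sqrt{b_\ell}}\le3\epsilon_\ell. \tag{13}$$

For large $A$, we have $B\ge S^2/(2D)\ge C_q(\log n)^{q+1}$. By (12), $n\tau^2/10\le r\le n\tau^2$. Lemma 4 thus applies, and we take its bases and its set $\mathcal G$.

*Step 3: the entropy of $\mathcal G$.* We show that

$$\mathcal G\subseteq[-1,1]^{\mathcal C},\qquad H_{\mathcal G}(\epsilon)\le CH(\epsilon)\quad(0<\epsilon\le1). \tag{14}$$

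By (11), every coordinate of every element of $\mathcal G$ is at most

$$M\sum_\ell\theta_\ell\le M\tau\sqrt{L+1}\le6\tau\log n=:\epsilon_*$$

in absolute value. For large $A$, we have $2\epsilon_*\le1$ and $(2\epsilon_*)^{-p_0}\ge\log n$. If $\epsilon\ge2\epsilon_*$, a single point is a net. Assume therefore that $\epsilon<2\epsilon_*$, so that $H(\epsilon)\ge\log n$.

Fix a task distribution $\mu$. We cover the terms of (11) separately. The term $h$ takes at most $Bk2^T\le16n^3$ values, so listing all of them adds at most $CH(\epsilon)$ to the entropy.

Choose $\ell_0\in\mathbb Z$ with $\epsilon/2<2^{-\ell_0}\tau\le\epsilon$, and write $j=\ell-\ell_0$. Cover the term of level $\ell$ at radius $\epsilon/(6(1+|j|)^2)$. These radii sum to at most $\epsilon/2$.

At each task, this term reads one entry of $V_\ell$, with a sign determined by the task. Its distances in $\|\cdot\|_\mu$ are therefore those of the scaled array under the induced distribution on entries. By goodness, Lemma 3 and (13), the logarithm of the size of this cover is at most

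$$20H_\ell\log\Big(1+\big(36K_q(1+|j|)^22^{-j}\big)^q\Big). \tag{15}$$

For $j\ge0$, (4) gives $H_\ell\le2^{p_1(j+1)}H(\epsilon)$. Since $q=p_1+2$, (15) is at most $C(1+j)^{2q}4^{-j}H(\epsilon)$. For $j<0$, (4) gives $H_\ell\le2^{-p_0(|j|-1)}H(\epsilon)$, so (15) is at most $C|j|2^{-p_0|j|}H(\epsilon)$. Both bounds are summable in $j$.

Adding the covers gives a cover of $\mathcal G$ of radius $\epsilon/2$ and size at most $e^{CH(\epsilon)}$. Moving its centers into $\mathcal G$ proves (14).

*Step 4: a single class.* There are countably many triples $(n,k,L)$. Put their constructions on disjoint task sets. Let $\mathcal K_H$ consist of zero and all the sets $\gamma\mathcal G$, for a constant $\gamma\le1/20$.

If $\epsilon\ge\gamma$, zero alone is an $\epsilon$-net. Otherwise, put $x=\epsilon/\gamma<1$ and fix $\mu$. Zero covers every construction whose task set has mass at most $x^2$. At most $x^{-2}$ constructions remain, and (14) applies to each. Since $H(x)\ge x^{-p_0}$,

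$$H_{\mathcal K_H}(\epsilon)\le\log\big(1+x^{-2}e^{CH(x)}\big)\le C'H(x)\le C'\gamma^{p_0}H(\epsilon).$$

Choose $\gamma$ so that $C'\gamma^{p_0}\le1$. Then $H_{\mathcal K_H}\le H$. Since $4^L\le\kappa$, Lemma 4 gives $R_{n,k}(\mathcal K_H,\kappa)\ge\gamma^2\tau^2/8\ge\Psi_H/C$. ∎

### C. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4:* We use the local packing argument of [8]. Choose $\beta\in(0,1)$ with $\beta H\le H_{\mathcal K}\le H/\beta$ near zero. Let $\tau$ solve $n\tau^2=kH(\tau)$. Then $\tau^2\asymp\Psi_H(n,k,1)$, and $\tau$ is small because $n/k$ is large. Fix $\lambda$ with $\beta\lambda^{p_0}-1/\beta\ge4$.

For some $\mu$, the class has a $(\tau/\lambda)$-separated subset of size at least $\exp(\beta\lambda^{p_0}H(\tau))$. The class is also covered by at most $\exp(H(\tau)/\beta)$ balls of radius $\tau$. One of these balls therefore contains a $(\tau/\lambda)$-separated set $\mathcal F\subseteq\mathcal K$ with $\log|\mathcal F|\ge4H(\tau)$.

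Take one client with standard Gaussian noise. Let $c\sim\mu$, and let $z$ be an independent uniform coordinate vector. Draw $g_1,\dots,g_k$ independently and uniformly from $\mathcal F$, and put $w_c^*=(g_j(c))_{j\in[k]}$. Assumptions 1–3 hold with $\kappa=1$.

Given the other $g_{j'}$, the sample laws indexed by $g_j$ are within relative entropy $n\tau^2/(2k)=H(\tau)/2$ of the law indexed by the center of the ball. By Fano's inequality, the expected squared error for $g_j$ is at least $\tau^2/(8\lambda^2)$. The excess risk is the average of these errors over $j$. ∎

*Proof of Corollary 2:* For $H(\epsilon)=\epsilon^{-p}$,

$$I_\kappa(\tau)^2=\tau^{-p}\Big(\int_{1/(2\sqrt\kappa)}^1u^{-p/2}\,du\Big)^2\asymp\tau^{-p}\chi_p(\kappa).$$

Hence $\Psi_H$ has the order in (5) whenever $n\ge k\chi_p(\kappa)$. Multiplying $H$ by a constant changes $\Psi_H$ by at most a constant factor. Part (a) now follows from Theorems 1–3, and part (b) follows from Theorems 1 and 4.

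For (c), apply Lemma 3 with $q=p$ on the support of $\mu$. If the support has $m$ points, the restricted ball is $m^{-1/p}$ times the set in that lemma. Taking $\delta=m^{1/p}\epsilon/2$ and moving the centers into the ball gives $H_{\mathcal K}(\epsilon)\le5(4/\epsilon)^p$. Theorems 1 and 2 give the upper bounds.

For the lower bound, reduce $k$ to a power of two and choose $\tau$ by (12), as above. Since $p>2$, we have $S^2\asymp\tau^{-p}2^{L(p-2)}$. Apply Lemma 4 with

$$\mathcal L=\{L\},\qquad T_L=1,\qquad b_L=4^L,\qquad B=\lfloor S^2\rfloor,\qquad q=p.$$

Its hypotheses hold under the condition in (a). The term $h$ in (11) is nonzero at two tasks, and each entry of $V_L$ is read by two tasks. Thus every $g\in\mathcal G$ satisfies

$$\sum_c|g(c)|^p\le2\tau^p+2B4^L(2^{-L}\tau K_p)^p\le C.$$

For a small constant $\gamma$, the set $\gamma\mathcal G$ lies in the unit ball of $\ell_p$, and Lemma 4 gives the claim. ∎
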